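\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\dslex}{d_{\mathrm{slex}}}

\begin{document}
\title{Learning Shuffle Ideals with Universal Sets:\\ Lower Bounds and a Quasi-Polynomial Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Shuffle Ideals with Universal Sets}
\institute{}
\maketitle

\begin{abstract}
The complement of the shuffle ideal generated by a set $U\subseteq\Sigma^+$ is a union of finitely many maximal products, i.e., languages such as $a^*\{\varepsilon,b\}\{a,c\}^*$. We show that their number $\nu(U)$ governs the cost of learning this particular ideal, for learners that know only a bound $n$ on the lengths of the generators. Let $\|U\|$ be the total length of $U$. If $n\ge 2|\Sigma|\,\|U\|^2$, every deterministic learner needs $\nu(U)$ membership queries, or $\nu(U)/(2|\Sigma|\,\|U\|)$ contrastive queries under the shortlex distance. An example over three letters shows that contrastive queries under the edit distance can do exponentially better.

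For fixed $\Sigma$, we construct a learner that asks $\nu(U)+O(\|U\|\log(2n\|U\|))$ membership queries and runs in time $N^{O(\log N)}$, where $N=n+\|U\|+\nu(U)$. Its core is a quasi-polynomial dualization algorithm for the scattered subword order. For $n$ as above, it also computes a smallest set that is universal, in the sense of Mousawi, San Pietro and Zilles, for all lengths up to $n$. Under the Exponential Time Hypothesis, a recent result on hypergraphs implies that neither task can be done in time polynomial in $N$.
\end{abstract}

\section{Introduction}

Regular languages can be identified efficiently when a teacher both labels words and corrects wrong conjectures~\cite{Angluin87}. Much less is possible with labels alone, i.e., with membership queries. A learner then has to find every relevant word itself, and it has to establish that it has missed none.

Mousawi, San Pietro and Zilles~\cite{MSZ} studied this difficulty for \emph{shuffle ideals}, the languages $SI(U)$ of all words that have a member of a finite set $U$ as a scattered subword. They showed that polynomially many membership queries suffice if $U$ is known to have exactly two elements, but not if it is known to have exactly three. Their positive results on membership queries use \emph{universal sets}: sets of words that avoid the generators found so far and jointly cover all other such words of a given length. They asked for which collections of generator sets small universal sets can be constructed effectively. They also considered \emph{contrastive queries}~\cite{Mansouri}, whose answer includes a closest word of the opposite label, and obtained efficient learners under a shortlex distance when the generators have nearly equal lengths.

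We determine how far these two tools can be taken when the learner is told nothing but a bound $n$ on the lengths of the generators. Without any promise, learning is impossible~\cite[Theorems 4 and 7]{MSZ}. The answer is given by one number, the \emph{width} $\nu(U)$, which counts the terms in the canonical decomposition of the complement of $SI(U)$. Suppose that $n$ exceeds a threshold quadratic in the size of $U$. Then every deterministic learner spends at least $\nu(U)$ membership queries on $SI(U)$, and shortlex contrastive examples save at most a factor linear in the size of $U$. These bounds hold for each single target. The second one depends on the distance: we give ideals of exponential width on which few contrastive queries under the edit distance suffice.

Our main result is a construction that meets the first bound, up to an additive term nearly linear in the size of $U$, in time quasi-polynomial in $n$, the size and the width. The obstacle is \emph{dualization}: given some generators and some terms of the decomposition, find a word that none of them accounts for. We solve this problem in quasi-polynomial time over any alphabet. Consequently, whenever a collection of generator sets has universal sets of polynomial size for all lengths, such sets can be constructed in quasi-polynomial time. This answers the question of~\cite{MSZ} for sets that serve all lengths. A set that serves only one short length may be much smaller, and we do not treat that case.

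Previous work on dualization mostly concerns lattices. Fredman and Khachiyan~\cite{FK} gave a quasi-polynomial algorithm for sets, and Elbassioni extended it to certain products of posets and to distributive lattices~\cite{Elb09,Elb20}. For sets, the exponent is now known to be of order $\sqrt{\log N/\log\log N}$ under the Exponential Time Hypothesis (ETH)~\cite{EGR,KKW}, and a simple encoding carries the lower bound over to words. The algorithms do not carry over in this way, since two words can have exponentially many minimal common superwords. In fact, a neighboring problem is intractable: over unbounded alphabets, deciding whether a list of maximal common subwords of given words can be extended is NP-complete~\cite{Buzzega}. Shuffle ideals are known to be computable from an oracle for terms of the decomposition, by Goubault-Larrecq's generalized Valk--Jantzen lemma or by automata learning~\cite{Aristote,Ideal}. These procedures enumerate words by brute force, and we know of no earlier subexponential bound in terms of size and width.

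Altogether, under a sufficiently large length bound, polynomial width, small universal sets, few membership queries and few shortlex contrastive queries are equivalent conditions on a class of targets. They can be exploited in quasi-polynomial time and, under ETH, not in polynomial time in general.

\section{Preliminaries}

Let $\Sigma$ be an alphabet of size $q\ge2$. We write $u\sqsubseteq w$, and say that $w$ \emph{contains} $u$, if $u$ is a scattered subword of $w$. For a language $X$, let $p^{-1}X=\{z\mid pz\in X\}$. From here on, constants hidden in $O(\cdot)$ do not depend on $q$.

\subsection{Shuffle Ideals and Products}

For a finite set $U\subseteq\Sigma^+$ of \emph{generators}, let $SI(U)$ be the set of words that contain a member of $U$, let $D(U)=\Sigma^*\setminus SI(U)$, and let $\|U\|=\sum_{u\in U}|u|$. The \emph{order} of $U$ is the largest length of a generator. The generator set of a target is always non-empty and \emph{reduced}, i.e., none of its words contains another.

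The \emph{residual} $u/p$ is what remains of $u$ after removing its longest prefix that is contained in $p$. Thus $u\sqsubseteq pz$ iff $u/p\sqsubseteq z$. If $u/p$ begins with $a$, then $u$ \emph{waits for} $a$ after $p$; otherwise $u/pa=u/p$. For $p\in D(U)$ we have $p^{-1}D(U)=D(U/p)$, where $U/p=\{u/p\mid u\in U\}$.

An \emph{atom} is either a set $a^?=\{\varepsilon,a\}$ with $a\in\Sigma$ or a \emph{loop} $\Gamma^*$ with $\Gamma\subseteq\Sigma$. A \emph{product} is a concatenation $P=A_1\cdots A_k$ of $|P|=k\ge0$ atoms. Products are closed under taking subwords. The \emph{tails} of $P$ are the products $A_i\cdots A_k$ for $1\le i\le k+1$. If $A_i$ is the first atom that has the letter $a$ as an element, then $a^{-1}P=A_i\cdots A_k$ when $A_i$ is a loop, and $a^{-1}P=A_{i+1}\cdots A_k$ otherwise. If there is no such atom, then $a^{-1}P=\emptyset$. Hence $P$ is accepted by a deterministic automaton whose states are the $k+1$ tails and a sink. Likewise, the suffixes of $u$ are the states of an automaton for $SI(u)$. Neither automaton returns to a state it has left.

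Let $c_\Gamma$ be a word that lists each letter of $\Gamma$ once. The word $P[r]\in P$ is obtained from $P$ by replacing each $a^?$ with $a$ and each $\Gamma^*$ with $c_\Gamma^r$. It contains every word of $P$ of length at most $r$. In particular, any two words of $P$ have a common superword in $P$, and
\begin{equation}\label{eq:test}
P\subseteq D(U)\iff P[r]\in D(U),\qquad\text{if $r$ is at least the order of $U$.}
\end{equation}

\begin{definition}
A \emph{maximal product} of $D(U)$ is a product that is maximal under inclusion among the products contained in $D(U)$. The \emph{width} $\nu(U)$ is the number of maximal products of $D(U)$, counted as languages. We put $n_0(U)=2q\|U\|^2$.
\end{definition}

\begin{example}\label{ex:width}
A single word $u=a_1\cdots a_d$ has width one, because
\[D(\{u\})=(\Sigma\setminus\{a_1\})^*a_1^?\cdots(\Sigma\setminus\{a_{d-1}\})^*a_{d-1}^?(\Sigma\setminus\{a_d\})^*.\]
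The word $D(\{u\})[n]$ is the one constructed in~\cite[Lemma 3]{MSZ}. Over $\{a,b\}$, the set $\{a^r,b^r\}$ has width $\binom{2r-2}{r-1}$, which is the count behind~\cite[Theorem 5]{MSZ}.
\end{example}

The decomposition into maximal products is classical~\cite{ACBJ,Ideal}. We need a quantitative form of it and a way of computing one maximal product. Both lemmas are proven in the appendix.

\begin{lemma}\label{lem:witness}
Let $U\ne\emptyset$. Then $\nu(U)$ is finite and $D(U)$ is the union of its maximal products. Each maximal product $M$ has a word $v_M\in M$ of length at most $n_0(U)$ such that (i) $v_M$ lies in no other maximal product, and (ii) $v_Ma\in SI(U)$ for some letter $a$.
\end{lemma}

\begin{lemma}\label{lem:saturate}
Given a finite set $W\subseteq\Sigma^+$ and a word $w\in D(W)$, one can compute in polynomial time a maximal product $M$ of $D(W)$ with $w\in M$ and $|M|\le2\|W\|+1$.
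\end{lemma}

Put $E_M=\{x\in D(U)\mid v_M\sqsubseteq x\}$. These sets are pairwise disjoint. Indeed, each $x\in E_M$ lies in some maximal product $M'$; then $v_M\in M'$, and so $M=M'$.

\subsection{Query Learning -- Definitions and a Counting Lemma}

Let $L$ be the target. A \emph{membership query} for a word $w$ reveals whether $w\in L$. A \emph{contrastive query} w.r.t.\ a distance $d$ also returns a word of the opposite label at minimum distance from $w$, with ties broken by the oracle. We use the edit distance (insertions, deletions and substitutions at unit cost) and the shortlex distance of~\cite{MSZ}. The latter is $\dslex(x,y)=\bigl||x|-|y|\bigr|$ for words of different lengths. For words of equal length, it is the absolute difference of their lexicographic ranks in $\Sigma^{|x|}$, divided by $q^{|x|}$.

\begin{definition}
A \emph{bounded-order learner} receives a number $n\ge1$ and identifies every target $SI(U)$ of order at most $n$. It is deterministic unless stated otherwise. A randomized one must succeed with probability at least $2/3$ for every such target and every valid oracle.
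\end{definition}

Following~\cite{MSZ}, a set $S\subseteq D(U)$ is \emph{$(\Sigma^j\setminus U)$-universal} if every word in $D(U)\cap\Sigma^j$ is a subword of a member of $S$. We call $S$ \emph{universal up to $n$} for $U$ if this holds for all $j\le n$.

Our query lower bounds compare $L=SI(U)$ with the shuffle ideals
\[L_M=SI(U\cup\{v_M\})=L\cup E_M,\]
which have order at most $n_0(U)$. Here we assume $U\ne\Sigma$, so that $v_M\ne\varepsilon$. For $U=\Sigma$ the width is one, and the bounds say only that a learner has to ask a query. Fix an oracle for $L$. A query \emph{refutes} $M$ if its answer is not valid for $L_M$.

\begin{lemma}\label{lem:refute}
Let $n\ge n_0(U)$, and suppose that every query refutes at most $B$ maximal products. Then a bounded-order learner asks at least $\nu(U)/B$ queries on $L$. A randomized one asks at least $\nu(U)/(3B)$ in expectation.
\end{lemma}

\begin{proof}
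For each $M$, take an oracle for $L_M$ that copies the oracle for $L$ whenever this is valid. The two runs coincide until $M$ is refuted. So on $L$ a deterministic learner refutes every $M$, and a randomized one refutes each $M$ with probability at least $2/3-1/3$. Now sum over $M$. \qed
\end{proof}

\section{Learning Shuffle Ideals from Membership Queries}

We begin with the lower bound. It is the analogue of the familiar fact that a learner for monotone Boolean functions has to query every maximal false point.

\begin{theorem}\label{thm:lower}
Let $SI(U)$ be any target and let $n\ge n_0(U)$. Every bounded-order learner asks at least $\nu(U)$ membership queries on $SI(U)$, and every randomized one asks at least $\nu(U)/3$ in expectation. The smallest size of a set that is universal up to $n$ for $U$ is exactly $\nu(U)$.
\end{theorem}

\begin{proof}
A membership query refutes $M$ only if it lies in $E_M$, so Lemma~\ref{lem:refute} applies with $B=1$. A set that is universal up to $n$ covers each $v_M$ and hence meets each $E_M$. Conversely, the words $M[n]$ form such a set. \qed
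\end{proof}

To meet this bound, a learner will collect generators and maximal products simultaneously. It then needs words about which it knows nothing yet.

\begin{definition}
Let $W\subseteq\Sigma^+$ be finite, and let $\mathcal P$ be a finite set of products contained in $D(W)$. A word is \emph{free} if it lies in $D(W)$ but in no member of $\mathcal P$. It is \emph{viable} if it is a prefix of a free word.
\end{definition}

\begin{theorem}\label{thm:dual}
There is a deterministic algorithm that, given $W$ and $\mathcal P$ as above, finds a free word or reports that none exists. It runs in time $m^{O(\log m)}$, where $m=q+\|W\|+\sum_{P\in\mathcal P}(|P|+1)$.
\end{theorem}

The plan is to predict a suitably extremal free word letter by letter. At each mistake, inserting or deleting one letter gives a word that is not free. The generator or product responsible for this yields a condition on the rest of the word, and that condition disposes of half of the remaining products or generators. Restricting the search by means of a neighboring point that is already accounted for is an idea from~\cite{FK}, and mistakes are counted as in the halving algorithm~\cite{Littlestone}. Since we have no meets or joins, we keep the logarithmically many conditions separate and solve them together in a product automaton.

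\begin{proof}
Consider the automata of all $u\in W$ and all $P\in\mathcal P$. A letter is \emph{idle} after $p$ if it changes the state of none of them. Every word has at most $m$ letters that are not idle, and deleting an idle letter from a free word leaves a free word. Hence, in a shortest free word with a given prefix, no letter after that prefix is idle.

Fix a word $p$ and a product $P$. The \emph{index} of a letter is the position of the first atom of the tail $p^{-1}P$ that has this letter as an element. It is $\infty$ if there is no such atom or if $p^{-1}P=\emptyset$. For $a\ne b$, say that $P$ \emph{admits $a$ before $b$} if the index of $a$ is at most that of $b$. In that case,
\begin{equation}\label{eq:admit}
pbz\in P\ \Longrightarrow\ pabz\in P\qquad\text{for all }z.
\end{equation}
This is vacuous if the index of $b$ is $\infty$. Otherwise $a$ is read in an earlier atom than $b$ or in the same loop, and the first atom available to $b$ does not change.

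\smallskip
\textbf{Step 1: the predictor.}
The predictor reads a word from left to right. Initially, all products and all generators are \emph{live}. After a prefix $p$ it acts as follows, breaking all ties by a fixed rule.
\begin{enumerate}
\item[(A)] Suppose that some product is live. List the letters that are not idle after $p$ as $a_1,\dots,a_h$ so that, for every $j\ge2$, at least half of the live products admit $a_{j-1}$ before $a_j$. Predict $a_1$. If the next letter is $a_j$ with $j\ge2$, retire the live products that admit $a_{j-1}$ before $a_j$.
\item[(B)] Suppose that no product but some generator is live. Predict a letter for which the largest number of live generators wait. If the next letter is a different letter $b$, retire the live generators that do not wait for $b$.
\item[(C)] If nothing is live, stop.
\end{enumerate}
The list in (A) exists. For any two letters, every product admits one before the other, so one of the two directions is supported by at least half of the live products. These directions form a tournament. Every tournament has a Hamiltonian path~\cite{Redei}, which is found by inserting the vertices one at a time.

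Call a word \emph{readable} if it has no idle letter and the predictor does not stop before reading all of it. A readable word has length at most $m$. A mistake in (A) at least halves the number of live products. A mistake in (B) at least halves the number of live generators, since no more of them wait for $b$ than for the predicted letter. So there are at most $k=2\lfloor\log_2m\rfloor+2$ mistakes. A readable word is determined by its length and by the positions and letters of its mistakes. Hence there are $m^{O(k)}$ readable words. They form a prefix-closed set, which depth-first search lists in time $m^{O(k)}$.

\smallskip
\textbf{Step 2: an extremal free word.}
Suppose that a free word exists, but no readable word is free. Start from the empty word, which is viable. As long as a product is live, append the first letter of the list in (A) that keeps the word viable. Such a letter exists: the current word is viable and readable, hence not free, and its shortest free extension continues with a letter that is not idle. After at most $m$ steps we reach a viable readable word $p_0$ after which no product is live.

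Let $w$ be a shortest free word with prefix $p_0$. It has no idle letter and is not readable. So $w=pz_0$, where $p$ is readable, $p_0$ is a prefix of $p$, and nothing is live after $p$.

\smallskip
\textbf{Step 3: one test for each mistake.}
A \emph{test} is either a tail of a member of $\mathcal P$ or a language $\{z\mid y\sqsubseteq z\}$ for a suffix $y$ of a member of $W$. Consider a mistake, and write $p=p'bp''$, where $b$ is the letter at which it occurs. We find a test $T$ with $z_0\in T$.

\emph{Case 1: the mistake occurs in (A).} Then $p'b$ is a prefix of $p_0$. Let $b=a_j$ and $a=a_{j-1}$. By the choice of $p_0$, the word $p'a$ is not viable, so $p'abp''z_0$ is not free. This word contains $w$ and therefore lies in no member of $\mathcal P$. Hence it contains some $u\in W$. Put
\[T=\{z\mid u\sqsubseteq p'abp''z\}.\]
Let $z\in T$, and let $P$ be retired at this mistake. If $pz\in P$, then $p'abp''z\in P$ by~\eqref{eq:admit}, which contradicts $P\subseteq D(W)$. So $pz\notin P$.

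\emph{Case 2: the mistake occurs in (B).} Then $p_0$ is a prefix of $p'$. By the choice of $w$, the shorter word $p'p''z_0$ is not free. It is a subword of $w$ and therefore lies in $D(W)$. Hence it lies in some $P\in\mathcal P$. Put
\[T=(p'p'')^{-1}P.\]
Let $z\in T$, and let $u$ be retired at this mistake, so that $u/p'b=u/p'$. If $u\sqsubseteq pz$, then $u\sqsubseteq p'p''z\in P$, which contradicts $P\subseteq D(W)$. So $u\not\sqsubseteq pz$.

Every product and every generator is retired at some mistake. Thus the intersection of these at most $k$ tests is non-empty, and $pz$ is free for \emph{every} word $z$ in it.

\smallskip
\textbf{Step 4: the algorithm.}
There are at most $m$ tests, and each has a deterministic automaton with at most $m$ states. For every set of at most $k$ tests, find a shortest word $z$ in their intersection, if there is one, by breadth-first search in the product automaton. The empty set of tests gives $z=\varepsilon$. For every such $z$ and every readable $p$, check whether $pz$ is free. By Steps 2 and 3, this finds a free word if one exists. The total time is $m^{O(k)}$. \qed
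\end{proof}

Algorithm~\ref{alg:learn} uses Theorem~\ref{thm:dual} in the joint generation scheme known for monotone Boolean functions~\cite{BI,GK}. To \emph{distill} a word $s\in SI(U)$ means, as in~\cite{MSZ}, to find a generator $u\sqsubseteq s$. Binary search does this with $(|u|+1)\lceil\log_2(|s|+1)\rceil$ membership queries (see the appendix).

\begin{algorithm}[t]
\caption{Learning a shuffle ideal of order at most $n$.}\label{alg:learn}
\begin{algorithmic}[1]
\State $W\gets\emptyset$; $\mathcal P\gets\emptyset$
\While{Theorem~\ref{thm:dual} finds a free word $w$}
\State Compute a maximal product $M$ of $D(W)$ with $w\in M$, by Lemma~\ref{lem:saturate}.
\State Query $M[n]$. If the answer is 0, add $M$ to $\mathcal P$.
\State If the answer is 1, distill $M[n]$ and add the resulting generator to $W$.
\EndWhile
\State Output $W$ and $\mathcal P$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
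Algorithm~\ref{alg:learn} is a bounded-order learner. On a target $SI(U)$ of order at most $n$, it asks
\[\nu(U)+O\bigl(\|U\|\log(qn\|U\|)\bigr)\]
membership queries and runs in time $N^{O(\log N)}$, where $N=q+n+\|U\|+\nu(U)$. It outputs $U$ and all maximal products of $D(U)$.
\end{theorem}

\begin{proof}
We show that $W\subseteq U$ and that $\mathcal P$ consists of maximal products of $D(U)$ at all times. Since then $D(U)\subseteq D(W)$, Theorem~\ref{thm:dual} is applicable. If the answer in line 4 is 0, then $M\subseteq D(U)$ by~\eqref{eq:test}. Being maximal in $D(W)$, the product $M$ is maximal in $D(U)$, and it is new because $w\in M$. If the answer is 1, the generator found is new because $M[n]\in D(W)$.

So there are at most $\nu(U)+|U|$ rounds. At the end no word is free, which gives $SI(W)=SI(U)$ and $\bigcup\mathcal P=D(U)$. Hence $W=U$, and $\mathcal P$ is complete by Lemma~\ref{lem:witness}(i). Each generator is distilled once, from a word of length at most $qn(2\|U\|+1)$. This proves the bound on the queries. Each call of Theorem~\ref{thm:dual} has $m=O(N^2)$, which proves the bound on the time. \qed
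\end{proof}

If $U$ is given, we can answer the queries ourselves and output the words $M[n]$. Together with Theorem~\ref{thm:lower}, this yields the following.

\begin{corollary}\label{cor:construct}
Given a non-empty reduced set $U$ and a number $n$, one can compute in time $N^{O(\log N)}$ a set of at most $\nu(U)$ words, each of length at most $qn(2\|U\|+1)$, that is universal up to $n$ for $U$. If $n\ge n_0(U)$, no such set has fewer words.
\end{corollary}

Theorem~\ref{thm:dual} also has a consequence outside learning, which contrasts with the hardness result for maximal common subwords in~\cite{Buzzega}. For two words, an efficient enumeration was given in~\cite{Sopp}.

\begin{corollary}
The minimal common superwords of any number of non-empty words, over any alphabet, can be listed in time $m^{O(\log m)}$, where $m$ is the total size of input and output.
\end{corollary}

\begin{proof}
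Let $\mathcal P$ consist of the products $D(\{y\})$ for the given words $y$, and let $W$ be the list produced so far. A free word is a common superword that contains no member of $W$. Deleting letters greedily turns it into a new minimal one. \qed
\end{proof}

The running times above cannot be made polynomial. Kobayashi, Kurita and Wasa~\cite{KKW} proved that, under ETH, no algorithm lists the minimal transversals of a hypergraph in time $K^{o(\sqrt{\log K/\log\log K})}$, where $K$ is the combined size of input and output. Minimal transversals are the complements of the maximal independent sets, i.e., of the maximal sets that include no edge. We only have to encode sets as binary words, as is also done in~\cite{Buzzega}.

\begin{theorem}\label{thm:eth}
Assume ETH, fix $\Sigma$, and let $N$ be as in Theorem~\ref{thm:learn}. No bounded-order learner with membership queries runs in time $N^{o(\sqrt{\log N/\log\log N})}$. No deterministic algorithm computes within this time, from $U$ and $n$, a set of any size that is universal up to $n$ for $U$.
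\end{theorem}

\begin{proof}
Let $H$ be a hypergraph on $\{1,\dots,t\}$ whose edges are non-empty and pairwise incomparable. For a vertex set $X$, let $\langle X\rangle=x_1ax_2a\cdots x_ta$, where $x_i=b$ if $i\in X$ and $x_i=\varepsilon$ otherwise. Put $n=2t$ and
\[U_H=\{\langle e\rangle\mid e\in H\}\cup\{a^{t+1}\}\cup(\Sigma\setminus\{a,b\}).\]
The \emph{support} of a word $b^{j_1}a\cdots b^{j_t}ab^j$ is $\{i\mid j_i>0\}$. The set $D(U_H)$ consists of the words over $\{a,b\}$ with fewer than $t$ letters $a$, and of those with exactly $t$ letters $a$ and independent support. It is therefore the union of $(b^*a^?)^{t-1}b^*$ and of one product $B_1a^?\cdots B_ta^?b^*$ for each maximal independent set $X$, where $B_i=b^*$ for $i\in X$ and $B_i=\emptyset^*$ otherwise. For any maximal product $M$, one of these products has $M[r]$ as an element for infinitely many $r$, and thus equals $M$. So $N$ is polynomial in $K$.

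Let $X$ be a maximal independent set. A word in $D(U_H)$ that contains $\langle X\rangle$ has support exactly $X$. Every set that is universal up to $n$ has such a word. A learner, simulated on $SI(U_H)$, has to query such a word, since otherwise it would behave identically on $SI(U_H\cup\{\langle X\rangle\})$. In both cases, the supports that are maximal independent sets form the complete list for $H$. An algorithm with the stated running time would thus contradict~\cite{KKW}. \qed
\end{proof}

The same encoding shows that Theorem~\ref{thm:learn} cannot be obtained by building an automaton for the target, or by computing the decomposition after each new generator.

\begin{example}
Let $H$ have the vertices $x_1,\dots,x_k,y_1,\dots,y_k$, in this order, and the edges $\{x_i,y_i\}$ and $\{y_i,y_j\}$ for all $i\ne j$, where $k\ge2$. It has $k+1$ maximal independent sets, so $\nu(U_H)\le k+2$. The prefixes that encode the subsets of $\{x_1,\dots,x_k\}$ have pairwise different quotients, so every deterministic automaton for $SI(U_H)$ has at least $2^k$ states. Moreover, omitting the generators for the edges $\{y_i,y_j\}$ leaves a set of width at least $2^k$.
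\end{example}

\section{Learning Shuffle Ideals from Contrastive Queries}

One contrastive query w.r.t.\ $\dslex$ can certify that exponentially many words lie outside the target. Nevertheless, few of these words lie in the sets $E_M$.

\begin{theorem}\label{thm:slex}
Let $SI(U)$ be any target and let $n\ge n_0(U)$. Every bounded-order learner asks at least $\nu(U)/(2q\|U\|)$ contrastive queries w.r.t.\ $\dslex$ on $SI(U)$. Every randomized one asks at least a third of this number in expectation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:refute}, it suffices to show that a query refutes at most $2q\|U\|$ maximal products. Let $L=SI(U)$, and let $\ell$ be the length of a shortest generator.

A \emph{block of height $t$} is a set $p\Sigma^t$. A block contained in $D(U)$ has height less than $\ell$, and we claim that it meets at most $|U|$ of the sets $E_M$. Let $px\in E_M$ with $|x|=t$. By Lemma~\ref{lem:witness}(ii), $pxa\in L$ for some letter $a$, so $u/p\sqsubseteq xa$ for some $u\in U$. Since $p\Sigma^t\subseteq D(U)$, the residual $u/p$ has more than $t$ letters. Hence $xa=u/p$, and $x$ is determined by $u$. The claim follows because the sets $E_M$ are disjoint.

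Now let $w$ be a query and $w'$ its contrastive example. If $w\in L$, the answer remains valid for the larger language $L_M$ unless $w'\in E_M$. So at most one product is refuted. If $w\notin L$, let
\[J=\{x\mid\dslex(w,x)<\dslex(w,w')\}\subseteq D(U).\]
We have $w\in J$, and the answer remains valid for $L_M$ unless $J$ meets $E_M$.

\textbf{Case 1: $|w|<\ell$.} Then $\dslex(w,w')=\ell-|w|$. So $J$ is covered by the $\ell$ blocks $\Sigma^0,\dots,\Sigma^{\ell-1}$, all of which lie in $D(U)$.

\textbf{Case 2: $|w|\ge\ell$.} Then $L$ has a word of length $|w|$, so $\dslex(w,w')<1$ and $J$ is a lexicographic interval of $\Sigma^{|w|}$. Write $J$ as the union of the maximal blocks contained in it. Such a block has a height $t<\ell$, and it lies in a block of height $t+1$ that meets $J$ without being contained in $J$. For each $t$ there are at most two blocks of the latter kind. So $J$ is a union of at most $2q\ell$ blocks.

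In both cases, $J$ meets at most $2q\ell|U|\le2q\|U\|$ of the sets $E_M$. \qed
\end{proof}

\begin{corollary}\label{cor:equiv}
For fixed $\Sigma$ and any class $\mathcal L$ of shuffle ideals, the following are equivalent.
\begin{enumerate}
\item The width $\nu(U)$ is polynomially bounded in $\|U\|$ for $SI(U)\in\mathcal L$.
\item For all $SI(U)\in\mathcal L$ and all $j$, there is a $(\Sigma^j\setminus U)$-universal set whose total length is polynomially bounded in $j+\|U\|$.
\item Some bounded-order learner asks, on the targets in $\mathcal L$, a number of membership queries polynomial in $n+\|U\|$.
\item Some bounded-order learner asks, on the targets in $\mathcal L$, a number of contrastive queries w.r.t.\ $\dslex$ polynomial in $n+\|U\|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement 1 implies 2 and 3 by Corollary~\ref{cor:construct} and Theorem~\ref{thm:learn}, and 3 implies 4. Theorem~\ref{thm:slex} with $n=n_0(U)$ shows that 4 implies 1. Finally, the union of the sets in 2 over all $j\le n_0(U)$ is universal up to $n_0(U)$, so 2 implies 1 by Theorem~\ref{thm:lower}. \qed
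\end{proof}

The contrastive learners of~\cite[Theorems 8 and 9]{MSZ} are efficient on $SI(\{a^r,b^r\})$, which has exponential width. They owe this to the promise that all generators have nearly the same length. Theorem~\ref{thm:slex} shows that this promise cannot be weakened to an arbitrary polynomial bound on the lengths.

The edit distance behaves differently.

\begin{theorem}\label{thm:edit}
Over $\Sigma=\{a,b,c\}$ there are reduced sets $U_k$, $k\ge1$, with $\|U_k\|=O(k^2)$ and $\nu(U_k)\ge2^k$, and a bounded-order learner that asks only $O(k)$ contrastive queries w.r.t.\ the edit distance on $SI(U_k)$.
\end{theorem}

\begin{proof}
Let $y=(ac)^k$. The set $U_k$ consists of the $O(k)$ words obtained from $y$ by one of three operations: inserting one $a$ or one $c$; appending $b$; or replacing one factor $ac$ with $bbac$, $babc$ or $abbc$. This set is reduced, and its shortest words have length $2k+1$.

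A word that contains $y$ lies in $D(U_k)$ iff it has no further $a$ or $c$, has no $b$ after its last $c$, and has at most one $b$ in each factor without $c$. Hence $D(U_k)$ consists of the product $P=D(\{y\})$ and the subwords of the words in $V=\{abc,bac\}^k$. No two words of $V$ have a common superword in $D(U_k)$, so $\nu(U_k)\ge2^k$.

Let $w_0=(bc)^k$. Every word of $V$ has distance $k$ from $w_0$. Every word of $SI(U_k)$ has a larger distance. Otherwise, deleting at most $k$ letters from some generator would leave a subword of $w_0$. All letters $a$ have to be deleted, and there are at least $k$ of them. What remains is $c^{k+1}$, $c^kb$, or $c^ibbc^{k-i}$ with $i<k$, and none of these is a subword of $w_0$.

The learner first queries $\varepsilon$ and receives a shortest word of the target. If its length is $2k+1$ for some $k\ge1$, the learner queries the words of $U_k$, the word $P[n]$, and $w_0$. Suppose that all of $U_k$ is positive, that $P[n]$ and $w_0$ are negative, and that the contrastive example for $w_0$ has distance greater than $k$. Then the target includes $SI(U_k)$, is disjoint from $P$ by~\eqref{eq:test}, and is disjoint from $V$. So it equals $SI(U_k)$, and the learner stops. In every other case it runs Algorithm~\ref{alg:learn}. \qed
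\end{proof}

\section{Conclusions}

For learners that know only a length bound $n\ge n_0(U)$, the number of membership queries needed for a target $SI(U)$ is its width, up to an additive term nearly linear in $\|U\|$. Shortlex contrastive examples reduce this number by at most a factor $2q\|U\|$, while examples chosen by edit distance can reduce it exponentially. We do not know which parameter of the target describes the cost under the edit distance.

Quasi-polynomial time suffices for learning with this number of membership queries and for constructing smallest universal sets, and under ETH superpolynomial time is necessary. Our bounds on the exponent of $N$ do not match: they are $O(\log N)$ and $\Omega(\sqrt{\log N/\log\log N})$. For sets, the smaller exponent is attained~\cite{EGR}. It is open whether the same holds for words.

\appendix
\section{Proofs Omitted from the Main Body}

\subsubsection*{Proof of Lemma~\ref{lem:witness}.}
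Let $w\in D(U)$, and let $a_1,\dots,a_t$ be the letters of $w$ at which some residual gets shorter. No residual becomes empty, so $t<\|U\|$. Let $\Gamma_i\ne\Sigma$ be the set of letters for which no generator waits after $a_1\cdots a_i$, and put
\[P_w=\Gamma_0^*a_1^?\Gamma_1^*\cdots a_t^?\Gamma_t^*.\]
Then $w\in P_w$. Each word $P_w[r]$ leaves the same residuals as $w$, so $P_w\subseteq D(U)$. There are finitely many products $P_w$. If $P\subseteq D(U)$ is any product, one of them has $P[r]$ as an element for infinitely many $r$, and hence includes $P$. So the maximal products are the maximal ones among the $P_w$, and their union is $D(U)$.

Write all maximal products in this form. Let $r=2\|U\|$ and $v_M=M[r]$. Then $|v_M|\le(t+1)(q-1)r+t\le n_0(U)$.

(i) Let $v_M\in M'$, where $M'$ is maximal. Since $|M'|<r$, the automaton of $M'$ changes its state fewer than $r$ times on $v_M$. So each factor $c_\Gamma^r$ of $v_M$ has a copy of $c_\Gamma$ during which the state does not change. Repeating these copies shows that $M[r']\in M'$ for all $r'\ge r$. Hence $M\subseteq M'$, and so $M=M'$.

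(ii) Suppose that $v_Ma\in D(U)$ for every letter $a$. Then $Ma^?\subseteq D(U)$ by~\eqref{eq:test}, and $Ma^?=M$ by maximality. As this holds for every $a$, we get $M=\Sigma^*$, which contradicts $U\ne\emptyset$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:saturate}.}
Let $D=D(W)$, and let $\Gamma$ be the set of letters with which no word of $W$ begins, so that $D=\Gamma^*D$. Call a word \emph{active} if it begins with a letter outside $\Gamma$. If no letter outside $\Gamma$ belongs to $D$, then $D=\Gamma^*$, and we return this product. Otherwise, let $y$ be $w$ without its longest prefix in $\Gamma^*$. If this leaves the empty word, let $y$ be a letter of $D$ outside $\Gamma$. Thus $y\in D$ is active.

Let $\rho(y)$ record, for each $u\in W$, the length of the longest suffix of $u$ contained in $y$. Both $\rho(xy)$ and the membership of $xy$ in $D$ are determined by $x$ and $\rho(y)$. As long as there is an active word $x$ with $|x|\le2$, $xy\in D$ and $\rho(xy)\ne\rho(y)$, replace $y$ with $xy$. This happens at most $\|W\|$ times. Afterwards, let $\Delta=\{c\in\Sigma\mid\rho(cy)=\rho(y)\}$. Then
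\begin{equation}\label{eq:active}
\text{every active word $x$ with $xy\in D$ lies in $\Delta^*$.}
\end{equation}
Indeed, if some position of $x$ carried a letter outside $\Delta$, then keeping only this position and the first one would give a word that allows another replacement.

We define an atom $A$ and words $g,z$ as follows.

\textbf{Case 1: $\Delta\not\subseteq\Gamma$.} Put $A=\Delta^*$, $g=c_\Delta^{\|W\|}$ and $z=y$.

\textbf{Case 2: $\Delta\subseteq\Gamma$.} Write $y=az$ with $a\in\Sigma$, and put $A=a^?$ and $g=a$.

In both cases $gz\in D$. Also, $g$ has a letter outside $\Gamma$, so $\|W/g\|<\|W\|$. Recursively compute a maximal product $M$ of $g^{-1}D=D(W/g)$ with $z\in M$, and return $R=\Gamma^*AM$. The recursion has depth at most $\|W\|$. Each level adds two atoms and lengthens the word by at most $2\|W\|+1$, so the bounds on size and time hold. We have $w\in R$. Since $(AM)[\|W\|]=g\,M[\|W\|]\in D$, we also have $R\subseteq D$ by~\eqref{eq:test}.

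It remains to show that $R$ is maximal. Let $R'$ be a product with $R\subseteq R'\subseteq D$. Then $g^{-1}R'$ is a product between $M$ and $g^{-1}D$, and hence equals $M$. Let $s\in R'$; we show that $s\in R$. Since $s$ and $gz$ have a common superword in $R'$, we may assume that $gz\sqsubseteq s$. Write $s=s_0xs_1$, where $s_0$ is the longest prefix in $\Gamma^*$ and $s_0x$ is the shortest prefix that contains $g$. Then $x$ is active, $z\sqsubseteq s_1$, and $s_1\in g^{-1}R'=M$.

In Case 1, we have $xy\sqsubseteq s$, so $x\in\Delta^*=A$ by~\eqref{eq:active}. In Case 2, we have $x=x'a$ and $x'y\sqsubseteq s$. If $x'$ were non-empty, it would be active and, by~\eqref{eq:active}, lie in $\Delta^*\subseteq\Gamma^*$, which is impossible. So $x=a\in A$. In both cases $s\in R$. \qed

\subsubsection*{Distilling by Binary Search.}
Let $s\in L=SI(U)$ and put $y=\varepsilon$. We maintain $sy\in L$. Use binary search to find the shortest prefix $s'$ of $s$ with $s'y\in L$. If $s'=\varepsilon$, output $y$. Otherwise write $s'=s''c$ with $c\in\Sigma$, replace $(s,y)$ with $(s'',cy)$, and repeat.

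The output $u$ lies in $L$ and is a subword of the original word. Deleting from $u$ the letter $c$ found in some round leaves a subword of the word $s''y\notin L$ of that round. So $u$ is a minimal word of $L$, i.e., a generator. The procedure makes $|u|+1$ binary searches. \qed

\end{document}
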